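\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}

\title{The Size of a Witness: Memory Bounds for Sound\\ All-Query Certification of KV-Cache Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A runtime certificate for a compressed KV cache rests on a \emph{witness}, a summary of the key residuals recorded before they are discarded. WitCert leaves open whether a small witness can certify coarse quantizers, or eviction. We determine the memory needed in the following model. The witness reads $S$ residuals in $\mathbb{R}^d$ once, and its certificates must hold for all queries. It must usually certify total variation $\tau$ when the residuals and the query are independent and uniform in balls and no attention weight exceeds $1/N$. Let $c$ be the Cauchy--Schwarz bound on the logit error, $\Lambda=\ln(\tau N)$ and $\nu=e^{c-\Lambda}$. For fixed $\tau\le1/4$, large $c$ and $\Lambda$, and $d\gtrsim(c/\tau)^4\ln S$, we prove three matching bounds. \emph{Zero error}: for $c\le\Lambda$, $\Theta(Sd\nu/c)$ bits are necessary and sufficient, whereas summarizing each token separately takes $\Omega(Sd\log(c/\tau))$. \emph{Bounded error}: if soundness may fail with small probability over hidden coins, then for $c\le\Lambda-3$ the answer is $1+S\nu^2$ up to factors polylogarithmic in $S$, independently of $d$. \emph{Threshold}: for $c\ge\Lambda+5$, both kinds need $\Theta(Sd\log(c/\Lambda))$ bits. With $N=S$, the same bounds govern certifying the mass of evicted tokens within a constant factor. The constructions are asymptotic and do not cover $d=128$.
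\end{abstract}

\section{Introduction}
\label{sec:intro}
A decoder keeps one key per past token, and at long context these keys are quantized or evicted to save memory. Once the exact keys are gone, the system can know the effect on attention only through what it recorded about them. Wei, Liu, Wang and Wang~\cite{witcert} record the norms of each quantization residual in a few frequency bands. Cauchy--Schwarz turns these norms into a bound on the total variation (TV) between exact and compressed attention, valid for every quantizer and every query. They find this bound vacuous at 2--4 bits, and they found no useful counterpart for eviction. Their open problems (1) and (3) ask whether better small witnesses exist.

Let $c$ be the largest logit error that Cauchy--Schwarz allows. It roughly doubles with each bit removed from the quantizer. A norm witness certifies $\TV\le\tau$ only for $c=O(\tau)$, although a typical logit error is $c/\sqrt d$. The loss arises because the witness cannot exclude that all residuals are parallel to the query at once. This is a relation between tokens, so \textbf{a better witness has to compare residuals with one another}. Residuals arrive one at a time, and comparing them takes memory. We determine how much.

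\textbf{Terminology.} The \emph{witness} is the whole state of a one-pass algorithm that reads the residuals, including its buffers. The \emph{meter} reads that state and either certifies $\TV\le\tau$ or declines. A \emph{zero-error} witness never certifies falsely, which is the contract of the band-norm bound. A \emph{bounded-error} witness has hidden coins, and on any input it is, with high probability, correct for all queries simultaneously. Attention is \emph{$N$-spread} if no weight exceeds $1/N$.

Our contributions, in the model of Sec.~\ref{sec:setup}, are: (1) a proof that zero-error witnesses built token by token need $d\log_2(c/8\tau)-3$ bits per token, whatever statistics they store (Sec.~\ref{sec:setup}); (2) a lower bound for all zero-error witnesses, and a construction that matches it up to a constant factor in high dimension by forgetting each residual gradually (Sec.~\ref{sec:zero}); (3) a much smaller bounded-error witness, optimal up to polylogarithmic factors in the same regime (Sec.~\ref{sec:rand}); (4) a threshold at $c=\ln(\tau N)$, beyond which every all-query witness must act as a second quantizer (Sec.~\ref{sec:above}); and (5) the same bounds for eviction (Sec.~\ref{sec:evict}). Table~\ref{tab:main} shows the case of uniform attention.

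\begin{table}[!ht]\centering\small
\caption{Witness size in bits for the entire cache of one head. Here $N=S\to\infty$ and $c=\gamma\ln S$, with $\tau,\gamma$ fixed and $d\ge C(\tau,\gamma)\ln^5S$. The tilde hides factors polylogarithmic in $S$.}\label{tab:main}
\begin{tabular}{lccc}
\toprule
Witness & $0<\gamma\le\frac12$ & $\frac12<\gamma<1$ & $\gamma>1$\\
\midrule
Per token, zero error & \multicolumn{3}{c}{at least $(1-o(1))\,Sd\log_2\ln S$}\\
Cross-token, zero error & $\Theta(dS^\gamma/\ln S)$ & $\Theta(dS^\gamma/\ln S)$ & $(1+o(1))\,Sd\log_2\gamma$\\
Cross-token, bounded error & $\widetilde\Theta(1)$ & $\widetilde\Theta(S^{2\gamma-1})$ & $(1+o(1))\,Sd\log_2\gamma$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\textbf{Certified quantization.} Calver~\cite{calver} bounds the attention error at run time from worst-case logit errors. WitCert~\cite{witcert} introduces the residual witness, and we use its inequality~\eqref{eq:eform}. KeyWi~\cite{keywi} certifies more reads in practice by storing signed residual coefficients along directions favoured by the prefill queries. Once those directions are fixed, it is also a per-token witness. It exploits anisotropic queries, whereas we study isotropic ones. The cost of worst-case alignment for deterministic quantizers is well understood~\cite{op}. We know of no earlier bound on the size of a witness, which is allowed to decline atypical inputs.

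\textbf{Eviction and streaming attention.} Xie and Alanwar~\cite{xie} show that deterministic value-blind eviction cannot estimate its own error from the retained entries. They propose a sampling-based certificate with empirically validated coverage. The closest quantitative result is by Chen et al.~\cite{chen}. In high dimension and for $c=\Omega(\log S)$, they show that estimating the softmax normalizer to constant accuracy takes $\min\{S,e^{c(1\pm o(1))}\}$ memory up to logarithmic factors. Their task is two-sided estimation on worst-case keys for a fixed query. Ours is a certificate that is sound for all queries and informative on random keys. Neither result implies the other, and the bounded-error answer $1+e^{2c}/S$ has a different exponent. Their algorithm, like ours, exploits point sets with few points in any spherical cap.

\textbf{Heavy hitters and planted structures.} Finding an item that occurs $n$ times in a stream of length $S$ takes about $S/n$ counters deterministically~\cite{mg} and $S/n^2$ with randomness if the other items are distinct~\cite{ccf}. Our two bounds below the threshold are geometric analogues. Cutting a stream at checkpoints is standard~\cite{ams}. Theorem~\ref{thm:planted} adapts the Hellinger-distance method for multiparty disjointness~\cite{bjks}; see~\cite{garg} for related bounds on planted problems. Theorem~\ref{thm:sampled} combines sign sketches~\cite{charikar} with short-lived samples in the style of~\cite{bo}. The ingredients we believe to be new are the volume argument across checkpoints (Theorem~\ref{thm:checkpoint}) and the witness that matches it (Theorem~\ref{thm:fading}).

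\section{The Per-Token Witness, and the Limit of Tightening It}
\label{sec:setup}
\textbf{Setup and notation.} Fix one head, a tolerance $\tau\in(0,\frac14]$, and powers of two $2\le N\le S$. Scale the residuals $r_t=\hat k_t-k_t$ to lie in the unit ball $\Ball\subset\mathbb{R}^d$, and write $R=(r_1,\dots,r_S)$. Absorb that scale and the softmax temperature into the query, so that $q\in c\Ball$ and the logit error is $\varepsilon_t=\ip{q}{r_t}$. If $\tilde p$ is the compressed attention distribution, the exact one is $p_t\propto\tilde p_te^{-\varepsilon_t}$. Theorem~1 of~\cite{witcert} gives
\begin{equation}\label{eq:eform}
\TV(p,\tilde p)\le\tfrac12(A^2-1),\qquad A=\sum_t\tilde p_te^{|\varepsilon_t|}.
\end{equation}
In particular, $A\le1+5\tau/6$ implies $\TV\le\tau$.

An \emph{$M$-bit witness} has states $z_t=\Phi_t(z_{t-1},r_t,\omega)\in\{0,1\}^M$, starting from a fixed $z_0$. The coins $\omega$ are independent of the input and are not charged to memory. The meter receives $(z_S,\omega,q,\tilde p)$, where $\tilde p$ may be any distribution on the tokens. All maps are Borel, and computation is unrestricted. A run $(R,\omega)$ is \emph{sound} if every pair $(q,\tilde p)$ that it certifies has $\TV\le\tau$. The witness is
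\begin{itemize}
\item \emph{zero-error} if every run is sound;
\item \emph{$\delta$-sound} if, for every $R$, the run is sound with probability at least $1-\delta$;
\item \emph{informative} if, for every $N$-spread $\tilde p$, it certifies $(q,\tilde p)$ with probability at least $0.9$ on the \emph{reference input}, in which the $r_t$ are uniform in $\Ball$, $q$ is uniform in $c\Ball$, and all are independent.
\end{itemize}
Thus the reference input only rules out a meter that always declines. Soundness makes no distributional assumption. Let $M_0$ and $M_{0.1}$ be the least sizes of an informative zero-error witness and an informative $0.1$-sound witness.

\textbf{Three standard facts.} Let $v(\cdot)$ be volume normalized so that $\Ball$, and every product of copies of $\Ball$, has volume $1$. For nonempty compact sets $D_i\subset\mathbb{R}^d$, the Brunn--Minkowski inequality gives
\begin{equation}\label{eq:bm}
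v\Bigl(\frac1n\sum_{i=1}^nD_i\Bigr)\ge\prod_{i=1}^nv(D_i)^{1/n}.
\end{equation}
If $D$ is compact, $Q$ is bounded and measurable, and $|\ip qx|\le\theta$ for all $q\in Q$ and $x\in D$, then
\begin{equation}\label{eq:bs}
v(D)\,v(Q)\le\theta^d.
\end{equation}
This is the Blaschke--Santal\'o inequality applied to the convex hull of $D\cup-D$; see~\cite{schneider} for both. Finally, if $u$ is uniform on the unit sphere and $x$ is a fixed unit vector, then~\cite{ball}
\begin{equation}\label{eq:cap}
\Pr(|\ip xu|>s)\le2e^{-ds^2/2}.
\end{equation}

\textbf{What a certificate implies.} The first lemma turns two TV certificates into a linear constraint on the residuals. Put $\theta(B)=\ln(1+\tau B)+6\tau$.

\begin{lemma}[Contrast bound]\label{lem:contrast}
Let $\tilde p$ be uniform on a set $I$, and suppose $\TV\le\tau$ for both $q$ and $-q$. If $G\subset I$ has size $|I|/B$, then
$|\ip{q}{\avg_Gr_t-\avg_Ir_t}|\le\theta(B)$.
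\end{lemma}
\begin{proof}
Let $a_\pm=\ln\avg_Ie^{\pm\varepsilon_t}$ and $f_\pm(t)=e^{\pm\varepsilon_t-a_\pm}$. Both are densities with respect to $\tilde p$ within TV distance $\tau$ of $1$. Hence
\[
1-2\tau\le\avg_I\min(f_+,f_-)\le\avg_I\sqrt{f_+f_-}=e^{-(a_++a_-)/2},
\]
so $a_++a_-\le-2\ln(1-2\tau)\le6\tau$. The set $G$ has $f_+$-mass at most $1/B+\tau$, so Jensen's inequality gives $\avg_G\varepsilon_t-a_+\le\ln(1+\tau B)$. It also gives $-\avg_I\varepsilon_t\le a_-$. Adding the three inequalities proves one direction, and replacing $q$ by $-q$ proves the other.
\end{proof}

\begin{lemma}[A large cell]\label{lem:cell}
Take an informative $0.1$-sound witness and $N$-spread patterns $\tilde p^1,\dots,\tilde p^m$. Let $Z=Z(R,\omega)$ take at most $2^b$ values and determine $z_S$. Let $Q_j(Z,\omega)$ be the set of $q\in c\Ball$ for which both $(q,\tilde p^j)$ and $(-q,\tilde p^j)$ are certified. There are values of $\omega$ and $Z$ such that
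\begin{enumerate}
\item[(i)] the cell $\mathcal C$ of streams $R$ that give a sound run with this value of $Z$ has $v(\mathcal C)\ge0.4\cdot2^{-b}$;
\item[(ii)] $v(Q_j)\ge c^d/4$ for at least $\lceil m/3\rceil$ indices $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F=\avg_jv(Q_j)/c^d\in[0,1]$. On the reference input $\E F\ge0.8$, so $\E[F\mathbf 1_{\rm sound}]\ge0.7$. Therefore, with probability at least $0.4$, the run is sound and $F\ge\frac12$. Fix $\omega$ for which this still holds, and take the most likely value of $Z$ on that event. This gives (i), and $F\ge\frac12$ gives (ii).
\end{proof}

\begin{proposition}[Per-token barrier]\label{prop:token}
Suppose an informative zero-error witness stores, for each token, $w$ bits that depend only on $(t,r_t,\omega)$. Then $w\ge d\log_2(c/8\tau)-3$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:cell} to the uniform pattern, with $Z$ the list of all messages. The cell is a product over tokens. By inner regularity it contains a product of compact sets $\mathcal C_t$ with $\prod_tv(\mathcal C_t)\ge2^{-Sw-2}$. By~\eqref{eq:bm}, the set $D=\frac1S\sum_t(-1)^t\mathcal C_t$ has $v(D)\ge2^{-w-1}$. Each point of $D$ is the average of the even residuals minus the average of all residuals, for some stream in the cell. Lemma~\ref{lem:contrast} with $\theta(2)\le8\tau$ and~\eqref{eq:bs} give $2^{-w-1}c^d/4\le(8\tau)^d$.
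\end{proof}

So on the reference input, finer bands, second moments and all other per-token statistics of $O(d)$ bits remain confined to $c=O(\tau)$.

\section{The Two-Tier Memory Law: Zero-Error and Bounded-Error Witnesses}
\label{sec:law}
Write
\[
\Lambda=\ln(\tau N),\qquad \nu=e^{c-\Lambda}=\frac{e^c}{\tau N},\qquad m=S/N.
\]
One token contributes at most $e^c/N=\tau\nu$ to $A$. Thus $\nu$ is the share of the tolerance that a single residual parallel to the query can use up. The matching bounds assume
\begin{equation}\label{eq:regime}
\min(c,\Lambda)\ge c_0(\tau),\qquad d\ge C_0\,(c/\tau)^4\ln S,
\end{equation}
where $c_0(\tau)$ and the absolute constant $C_0$ are sufficiently large. Implied constants below are absolute.

\begin{theorem}[Memory law]\label{thm:main}
Assume~\eqref{eq:regime}.
\begin{enumerate}
\item[(a)] If $c\le\Lambda$, then $M_0=\Theta(Sd\nu/c)$.
\item[(b)] If $c\le\Lambda-3$, then $\Omega(1+S\nu^2)\le M_{0.1}\le O\bigl((1+S\nu^2)(c/\tau)^8\ln^2S\bigr)$.
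\item[(c)] If $c\ge\Lambda$, then $M_0=\Theta\bigl(Sd\,(1/\Lambda+\log(c/\Lambda))\bigr)$. If $c\ge\Lambda+5$, the same holds for $M_{0.1}$. If $\tau$ is fixed, $N=S\to\infty$ and $c/\Lambda\to\gamma\in(1,\infty)$, both are $(1+o(1))\,Sd\log_2\gamma$.
\end{enumerate}
\end{theorem}

\subsection{Zero error: a checkpoint bound and a witness that forgets gradually}
\label{sec:zero}
Suppose a witness retains little about each stretch of $B$ attended tokens. Then, for a typical query, it cannot exclude a stream in which one token per stretch is nearly parallel to that query. Those tokens would carry mass about $e^c/B$, so the witness must remember stretches of length about $e^c/\tau$. The next theorem makes this precise. It does not need~\eqref{eq:regime}.

\begin{theorem}[Checkpoint bound]\label{thm:checkpoint}
For every power of two $B$ with $2\le B\le N$,
\[
M_0+2\ \ge\ \Bigl\lceil\frac m3\Bigr\rceil(B-1)\Bigl(d\log_2\frac{c}{B^{1/(B-1)}\,\theta(B)}-2\Bigr).
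\]
For $B=N$ the same bound holds for $M_{0.1}$.
\end{theorem}
\begin{proof}
Split the tokens into the $m$ residue classes $I_j$ modulo $m$, and let $\tilde p^j$ be uniform on $I_j$. Split the stream into $n=N/B$ blocks of $Bm$ consecutive tokens. Each block has $B$ tokens of each class. For an $M$-bit witness, let $Z$ list the states at the ends of the blocks, and apply Lemma~\ref{lem:cell} with $b=nM$.

\emph{Step 1: a product set.} In the zero-error case, a stream lies in the cell exactly when each block carries its prescribed starting state to its prescribed final state. So the cell is a product over blocks. If $B=N$ there is only one block, and this holds trivially for a $0.1$-sound witness too. Pass to compact subsets of the factors, keeping total volume at least $2^{-nM-2}$.

\emph{Step 2: one class.} This set is contained in the product of its projections onto the classes, and each projection has volume at most $1$. Put $m'=\lceil m/3\rceil$. Some class $j$ with $v(Q_j)\ge c^d/4$ therefore has a projection of volume at least
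\[
\alpha=2^{-(nM+2)/m'}.
\]
That projection is a product $\mathcal C_1\times\dots\times\mathcal C_n$ of compact sets $\mathcal C_i\subset\Ball^B$.

\emph{Step 3: one position.} For $(x_1,\dots,x_B)\in\mathcal C_i$, let $\bar x$ be the mean, and let $D_{i,a}$ be the set of values taken by $x_a-\bar x$. The linear map
\[
(x_1,\dots,x_B)\mapsto(x_1-\bar x,\dots,x_{B-1}-\bar x,\bar x)
\]
has determinant $B^{-d}$ and sends $\mathcal C_i$ into $D_{i,1}\times\dots\times D_{i,B-1}\times\Ball$. Hence $\prod_{a<B}v(D_{i,a})\ge B^{-d}v(\mathcal C_i)$. Multiply over $i$, choose the $a<B$ that maximizes $\prod_iv(D_{i,a})$, and set $D=\frac1n\sum_iD_{i,a}$. By~\eqref{eq:bm},
\[
v(D)\ge B^{-d/(B-1)}\,\alpha^{1/(n(B-1))}.
\]

\emph{Step 4: polarity.} Let $G$ consist of the $a$-th token of class $j$ in each block, so $|G|=N/B$. By the product structure, each point of $D$ equals $\avg_Gr_t-\avg_{I_j}r_t$ for a stream in the cell. Lemma~\ref{lem:contrast} and~\eqref{eq:bs} give $v(D)\,c^d/4\le\theta(B)^d$. Taking logarithms,
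\[
\frac{nM+2}{m'\,n(B-1)}\ge d\log_2\frac{c}{B^{1/(B-1)}\theta(B)}-2.\qedhere
\]
\end{proof}

\textbf{Choosing the block length.} Assume~\eqref{eq:regime}. From here on, the only property of $\theta$ we use is
\begin{equation}\label{eq:theta}
\theta(B)\le\ln(\tau B)+3\qquad\text{when }\tau B\ge1.
\end{equation}
Let $\bar c=\min(c,\Lambda)$, and let $B_*\le N$ be the largest power of two not exceeding $e^{\bar c-5}/\tau$. Then $\theta(B_*)\le\bar c-2$ and $B_*^{1/(B_*-1)}\le1+1/\bar c$, so their product is at most $\bar c-1$. For $B=N$ the corresponding product is at most $\Lambda+4$. Since $d/c$ is large, the additive constants in Theorem~\ref{thm:checkpoint} are absorbed, and
\begin{equation}\label{eq:lower}
M_0=\Omega\Bigl(\frac{m\,e^{\bar c}}{\tau}\,d\log\frac{c}{\bar c-1}\Bigr),\qquad
M_{0.1}=\Omega\Bigl(Sd\log\frac{c}{\Lambda+4}\Bigr)\ \text{ if }c\ge\Lambda+5.
\end{equation}

\textbf{The matching witness.} Let $u_t$ and $\hat q$ be the directions of $r_t$ and $q$, chosen arbitrarily for zero vectors. Define the \emph{alignment} $x_t=|\ip{\hat q}{u_t}|$, so that $|\varepsilon_t|\le cx_t$. Put
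\[
\eta=\frac{\tau}{8c},\qquad h=\frac2{\eta^2}.
\]
Tokens with $x_t\le\eta$ contribute at most $e^{\tau/8}-1\le\tau/4$ in total to $A-1=\sum_t\tilde p_t(e^{|\varepsilon_t|}-1)$. The witness has to limit the number of other tokens, for all queries at once. We use the usual coherence bound.

\begin{lemma}[Few aligned tokens]\label{lem:few}
If unit vectors have pairwise inner products at most $s^2/2$ in absolute value, then fewer than $2/s^2$ of them have alignment above $s$ with any one direction.
\end{lemma}
\begin{proof}
If $g\ge1$ of them do, a signed sum of them has norm above $gs$. Its squared norm is at most $g+g^2s^2/2$, so $g<2/s^2$.
\end{proof}

If the directions are independent and uniform, \eqref{eq:cap} and~\eqref{eq:regime} show that with probability at least $0.99$,
\begin{equation}\label{eq:orth}
|\ip{u_s}{u_t}|\le\eta^2/4\qquad\text{for all }s\ne t.
\end{equation}
Checking coherence requires accurate copies of past residuals, which we can afford only over short windows. Over long windows it suffices to exclude near-duplicates, and the signs of a few coordinates do that.

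\begin{theorem}[Gradual forgetting]\label{thm:fading}
Assume~\eqref{eq:regime} and $c\le\Lambda-3$. There is a deterministic witness of $O(Sd\nu/c)$ bits, one of which is an alarm, with two properties. On any stream, if the alarm is off then $A\le1+3\tau/4$ for all $q\in c\Ball$ and all $N$-spread $\tilde p$. If the directions $u_t$ are independent and uniform, the alarm stays off with probability at least $0.98$.
\end{theorem}
\begin{proof}
Let $W=S\nu\ge e^c$ and $J=\lceil\ln(8hc^2)\rceil$. We run tests $j=0,\dots,J$ in parallel. Test $j$ cuts the stream into consecutive windows of length $W_j$. It keeps a record of each token in the current window and compares each new direction $u_t$ with all those records. A failed comparison sets the alarm permanently.

\emph{Test $0$.} Take $W_0=\lceil W/c^2\rceil$. The record of $u_s$ is its rounding $u_s'$ to a grid of step $\eta^2/(4\sqrt d)$, so $\|u_s-u_s'\|\le\eta^2/8$. The integer coordinates have mean magnitude $O(\eta^{-2})$, so a prefix code stores them in $O(d\log(1/\eta))$ bits. The comparison requires $|\ip{u_s'}{u_t}|\le3\eta^2/8$. It passes under~\eqref{eq:orth}, and passing implies $|\ip{u_s}{u_t}|\le\eta^2/2$.

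\emph{Test $j\ge1$.} Take $W_j=\lceil40We^{-j/2}\rceil$ and $\ell_j=\lceil128jd/c\rceil$, which is at most $d$ for $c\ge c_0(\tau)$. The record of $u_s$ is the signs of its first $\ell_j$ coordinates. Split those coordinates by whether the signs of $u_s$ and $u_t$ agree. The comparison requires $\sum_iu_{t,i}^2\ge8j/c$ on each of the two parts. Passing implies that $\|u_s+u_t\|^2$ and $\|u_s-u_t\|^2$ are both at least $8j/c$.

A direction with alignment above $1-j/c$ is at distance less than $\sqrt{2j/c}$ from $\hat q$ or $-\hat q$. Two such directions would fail the comparison. So each window of test $j$ has at most one of them.

\emph{Soundness.} Suppose the alarm is off. A token with $1-j/c<x_t\le1-(j-1)/c$ contributes at most $\tau\nu e^{1-j}$ to $A-1$. Test $j$ has at most $e^{j/2}/(40\nu)+1$ windows. Since $\nu\le e^{-3}$, the levels $1\le j\le J$ contribute at most
\[
\tau\sum_{j\ge1}e^{1-j}\Bigl(\frac{e^{j/2}}{40}+\nu\Bigr)\le\frac\tau4.
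\]
A token with $\eta<x_t\le1-J/c$ contributes at most $\tau\nu e^{-J}$. Test $0$ has at most $2c^2/\nu$ windows, and by Lemma~\ref{lem:few} each has fewer than $h$ such tokens. Their total is at most $2hc^2e^{-J}\tau\le\tau/4$. Adding the tokens with $x_t\le\eta$ gives $A-1\le3\tau/4$.

\emph{False alarms.} Test $0$ is covered by~\eqref{eq:orth}. For $j\ge1$, condition on $u_s$ and write $u_t=g/\|g\|$ with $g$ standard Gaussian. For either part, each of the first $\ell_j$ coordinates independently lies in that part and has $|g_i|\ge1$ with probability above $0.15$. Except with probability $O(e^{-\Omega(\ell_j)})$, each part has at least $\ell_j/8$ such coordinates and $\|g\|^2\le2d$. Each sum is then at least $\ell_j/(16d)\ge8j/c$. Since $\ell_j\ge d/c$, a union bound over at most $JS^2$ comparisons leaves failure probability at most $0.01$.

\emph{Memory.} For $c\ge c_0(\tau)$ the ceilings cost a constant factor, and the total is
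\[
O\Bigl(\frac{Wd\log(1/\eta)}{c^2}+\frac{Wd}{c}\sum_{j\ge1}je^{-j/2}\Bigr)=O(Wd/c).\qedhere
\]
\end{proof}

The meter certifies when the alarm is off and $\max_t\tilde p_t\le1/N$. By~\eqref{eq:eform} it has zero error. Two features are worth noting. (i) \emph{Read cost}: it consults one bit and the largest attention weight, and it loads no per-token record. (ii) \emph{Context length}: for $N=S$ the optimal size is $\Theta(de^c/(\tau c))$, which does not grow with $S$.

\subsection{Bounded error: sampled sketches and a planted repeat}
\label{sec:rand}
The bound on $A$ can fail only if about $1/\nu$ tokens are aligned with one query. Such tokens form many correlated pairs, and a witness with hidden coins needs to catch just one.

\begin{theorem}[Sampled witness]\label{thm:sampled}
Assume~\eqref{eq:regime}, $c\le\Lambda-3$ and $0<\delta\le0.1$. There is an informative $\delta$-sound witness of
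$O\bigl((1+S\nu^2)(c/\tau)^8\ln^2(S/\delta)\bigr)$ bits.
\end{theorem}
\begin{proof}
Sketch each direction by the signs of its inner products with $O(\eta^{-4}\ln(S/\delta))$ shared Gaussian vectors. Two sketches disagree in each bit with probability equal to the angle between the directions divided by $\pi$~\cite{charikar}. By Hoeffding's inequality, with probability at least $1-\delta/2$ the sketches estimate every $\ip{u_s}{u_t}$ within $\eta^2/8$. Call the sketches \emph{accurate} in that event.

Cut the stream into windows and sample each token independently with probability $\lambda$; both are specified below. Keep the sketch of a sampled token until its window ends, and compare each new token with the kept sketches. Set a permanent alarm if an estimate exceeds $3\eta^2/8$ in absolute value. The meter is as before.

Call a token $s$ \emph{exposed} once a later token $t$ in its window has $|\ip{u_s}{u_t}|>\eta^2/2$. With accurate sketches, a sampled token sets the alarm when it becomes exposed.

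\emph{Case $\nu\le1/(4h)$.} Put $T=1/(4\nu)$ and $\lambda=\min\{1,\ln(2/\delta)/T\}$. Use at most $\lfloor T/h\rfloor$ windows, each of length at most $8Sh\nu+1$. Consider the first time, if any, at which more than $T$ tokens are exposed. The probability that none of them was sampled is at most $\delta/2$. So with probability at least $1-\delta$, at most $T$ tokens are exposed for as long as the alarm is off.

Lemma~\ref{lem:few} applies to the unexposed tokens of each window. For every query, at most $2T$ tokens in all then have $x_t>\eta$, and
\[
A-1\le\tau/4+2T\tau\nu=3\tau/4.
\]
A window has at most $32Sh\nu^2\ln(2/\delta)+1$ samples in expectation. Reserve $O((1+Sh\nu^2)\ln(S/\delta))$ slots, and set the alarm on overflow. By a Chernoff bound, overflow has probability at most $0.01$.

\emph{Case $1/(4h)<\nu\le e^{-3}$.} Use one window and $\lambda=1$. This keeps $S\le16h^2S\nu^2$ sketches. If they are accurate and the alarm is off, no token is exposed. By Lemma~\ref{lem:few}, fewer than $8$ tokens have $x_t>\frac12$ and fewer than $h$ have $x_t>\eta$. Thus
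\[
A-1\le\tau/4+\tau\nu(8+he^{-c/2})\le\tau/4+9\tau\nu\le3\tau/4.
\]

In both cases the memory is as claimed. Under~\eqref{eq:orth}, accurate sketches never fail a comparison. So on the reference input the alarm has probability at most $\delta/2+0.02<0.1$.
\end{proof}

\textbf{Scope of the probabilistic guarantee.} The proof covers all prefixes and all queries at once, and the meter reveals the coins only through the alarm. The guarantee therefore survives free-running decoding with gating, up to $S$ tokens. Indeed, fix the decoder's own randomness and consider the stream it would produce if the alarm never sounded. That stream is independent of $\omega$. The real stream agrees with it until the alarm, after which nothing is certified.

\begin{theorem}[Planted repeat]\label{thm:planted}
Assume~\eqref{eq:regime} and $c\le\Lambda$. Then $M_{0.1}=\Omega(1+S\nu^2)$.
\end{theorem}
\begin{proof}
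Use the classes and blocks of Theorem~\ref{thm:checkpoint} with $B=B_*$. Let $Z_i$ be the state after block $i$, with $Z_0=z_0$, and let $r_{i,s}$ be the residual at position $s\le Bm$ of block $i$. On the reference input these residuals are independent of each other and of $(Z_{i-1},\omega)$. So, in nats, $\sum_sI(r_{i,s};Z_i\mid Z_{i-1},\omega)\le M$. Some position $s$ therefore satisfies
\begin{equation}\label{eq:info}
\sum_{i=1}^nI(r_{i,s};Z_i\mid Z_{i-1},\omega)\le\beta:=\frac{nM}{Bm}.
\end{equation}

Let $j$ be the class of this position, and let $\xi$ be uniform in $\Ball$. Under the law $P_0$, the stream is the reference input and is independent of $\xi$. Under $P_1$, position $s$ of every block is overwritten by $\xi$. Let $\mathcal E$ be the event that both $(c\xi,\tilde p^j)$ and $(-c\xi,\tilde p^j)$ are certified. Since the witness is informative, $P_0(\mathcal E)\ge0.8$.

\emph{The planted stream must be declined.} Let $G$ be the overwritten tokens. Under $P_1$,
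\[
\ip{c\xi}{\avg_Gr_t-\avg_{I_j}r_t}=c\|\xi\|^2\Bigl(1-\frac1B\Bigr)-\frac cN\sum_{t\in I_j\setminus G}\ip{\xi}{r_t}.
\]
We have $c/B\le\frac14$, and $c\|\xi\|^2\ge c-\frac14$ except with probability $e^{-d/(8c)}$. The last term has mean zero and variance at most $c^2/N\le c^2e^{-c}$. So with probability at least $0.98$ the contrast is at least $c-1>\theta(B)$. Lemma~\ref{lem:contrast} and $0.1$-soundness give $P_1(\mathcal E)\le0.12$.

\emph{A small witness cannot tell the difference.} Let
\[
L_i=\frac{\Pr(Z_i\mid Z_{i-1},\omega,\ r_{i,s}=\xi)}{\Pr(Z_i\mid Z_{i-1},\omega)},\qquad X_i=\sqrt{L_i}-1,
\]
where the probabilities are over block $i$ of the reference input. The likelihood ratio of $P_1$ to $P_0$ on $(\omega,\xi,Z_1,\dots,Z_n)$ is $\prod_iL_i$.

Work under $P_0$, and let $\mathcal F_i$ be generated by $(\omega,\xi,Z_1,\dots,Z_i)$. Put $H_i=\E[X_i^2\mid\mathcal F_{i-1}]$. Since $\E[L_i\mid\mathcal F_{i-1}]=1$, we have $\E[X_i\mid\mathcal F_{i-1}]=-H_i/2$. The inequality $\sum(\sqrt P-\sqrt Q)^2\le\mathrm{KL}(P\|Q)$ and~\eqref{eq:info} give $\E\sum_iH_i\le\beta$. Hence the martingale sum $Y=\sum_i(X_i+H_i/2)$ has $\E Y^2\le\beta$.

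Suppose $\beta\le10^{-4}$. By Markov's inequality, with probability at least $0.97$ each of $\sum_iX_i^2$, $\sum_iH_i$ and $Y^2$ is at most $0.01$. On that event $|X_i|\le0.1$, so $\ln(1+X_i)\ge X_i-X_i^2$ and
\[
\ln\prod_iL_i\ge2\Bigl(Y-\frac12\sum_iH_i-\sum_iX_i^2\Bigr)\ge-0.23.
\]
Then $P_1(\mathcal E)\ge e^{-0.23}(0.8-0.03)>0.6$, a contradiction. Therefore $M>10^{-4}mB^2/N=\Omega(S\nu^2)$, and in particular $M\ge1$.
\end{proof}

\subsection{Beyond the threshold: the witness as a second quantizer}
\label{sec:above}
When $\nu$ is large, a single aligned residual exceeds the tolerance, and comparing tokens no longer suffices. The witness must first shrink every residual.

\begin{proposition}[Refinement]\label{prop:refine}
Assume~\eqref{eq:regime} and $c>\Lambda-3$. Then
$M_0\le Sd\,\bigl(\log_2\frac{c}{\Lambda-3}+O(1/\Lambda)\bigr)$.
\end{proposition}
\begin{proof}
Let $\rho=(\Lambda-3)/c<1$. Rogers~\cite{rogers} proved that for $d\ge9$ and $0<\rho<1$, the ball $\Ball$ can be covered by $O(d^{5/2}\rho^{-d})$ balls of radius $\rho$. Use the coins to rotate this covering independently and uniformly for each token, and store the index of the centre $\hat r_t$ nearest to $r_t$. This takes $d\log_2(1/\rho)+O(\log d)$ bits per token, and $\log d=O(d/\Lambda)$.

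Run Theorem~\ref{thm:fading} on the remainders $(r_t-\hat r_t)/\rho\in\Ball$, with query radius $c\rho=\Lambda-3$. This takes $O(Sd/\Lambda)$ bits. Certify if its alarm is off, $\tilde p$ is $N$-spread, and $|\ip{q}{\hat r_t}|\le\tau/16$ for all $t$. Then $A\le e^{\tau/16}(1+3\tau/4)\le1+5\tau/6$, so the witness has zero error.

On the reference input, the rotations make the directions of the remainders independent and uniform. The alarm thus has probability at most $0.02$. Also $\|\hat r_t\|\le2$ and $q$ is independent of $\hat r_t$. By~\eqref{eq:cap} and~\eqref{eq:regime}, the last condition fails with probability at most $0.01$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), the lower bound is~\eqref{eq:lower}, because $me^c/\tau=S\nu$ and $\ln\frac c{c-1}\ge1/c$. The upper bound is Theorem~\ref{thm:fading}, or Proposition~\ref{prop:refine} when $\Lambda-3<c\le\Lambda$. Part (b) is Theorems~\ref{thm:sampled} and~\ref{thm:planted}. The orders of growth in (c) follow from~\eqref{eq:lower}, Proposition~\ref{prop:refine} and $M_{0.1}\le M_0$. For the leading constant, take $m=1$ and $B=S$ in Theorem~\ref{thm:checkpoint}. This gives $M_{0.1}+2\ge(S-1)\bigl(d\log_2\frac c{\Lambda+4}-2\bigr)$, which matches Proposition~\ref{prop:refine}.
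\end{proof}

\subsection{Certifying eviction}
\label{sec:evict}
Suppose $S$ keys $\mu+r_t$ are evicted, where the centre $\mu$ is known and $r_t\in\Ball$. Their unnormalized attention mass is $e^{\ip q\mu}\sum_te^{\ip q{r_t}}$. A \emph{mass witness} certifies the claim
\[
\sum_te^{\ip q{r_t}}\le2S
\]
in place of $\TV\le\tau$. Soundness and informativeness are defined as before.

\begin{corollary}[Evicted mass]\label{cor:evict}
Theorem~\ref{thm:main} holds for mass witnesses, with $N=S$ and $\tau=\frac14$.
\end{corollary}
\begin{proof}
Each construction certifies $\avg_te^{|\varepsilon_t|}\le1+5\tau/6<2$, which gives the upper bounds. Suppose the claim holds for both $q$ and $-q$. Jensen's inequality gives $|\avg_t\varepsilon_t|\le\ln2$, and $|\avg_G\varepsilon_t|\le\ln(2B)$ whenever $|G|=S/B$. So the conclusion of Lemma~\ref{lem:contrast} holds with $\theta(B)=\ln(4B)$, which satisfies~\eqref{eq:theta}. The lower bounds use the meaning of a certificate only through that lemma.
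\end{proof}

In this regime, then, a zero-error eviction witness needs $\Theta(de^c/c)$ bits for $c\le\ln(S/4)$. With hidden coins, a number of bits polylogarithmic in $S$ suffices for the whole evicted set as long as $c\le\frac12\ln S$.

\section{Analysis}
\subsection{Regime statement}
\begin{enumerate}
\item \textbf{Guarantee.} The lower bounds concern certificates valid for all queries simultaneously. They do not apply to guarantees for a query independent of the coins, such as the dithered tier of~\cite{witcert}. All statements concern one head, and none concerns task quality.
\item \textbf{Inputs.} Soundness is proved for arbitrary bounded residuals. Informativeness is measured on isotropic residuals and queries, for the worst $N$-spread pattern. For $N=S$ that pattern is uniform, and for $N<S$ the lower bounds use strided patterns. Anisotropic queries may admit smaller witnesses. Strongly correlated residuals make our witnesses decline.
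\item \textbf{Scale.} Proposition~\ref{prop:token} and Theorem~\ref{thm:checkpoint} are explicit and hold in every dimension. The matching constructions need~\eqref{eq:regime}, which excludes present head sizes. We report no experiments.
\end{enumerate}

\subsection{Open problems}
\textbf{(1) The constant.} Theorems~\ref{thm:checkpoint} and~\ref{thm:fading} differ by an absolute factor. We do not know the optimal forgetting schedule. \textbf{(2) The critical window.} Theorem~\ref{thm:main} does not determine $M_{0.1}$ for $\Lambda-3<c<\Lambda+5$, where its dependence on $d$ appears. \textbf{(3) Lower dimension.} Typical logit errors are already small once $d\gg(c/\tau)^2$, while our pairwise tests need the fourth power. The optimal witness in between is unknown.

\section{Conclusion}
On isotropic inputs, a zero-error per-token witness of $O(d)$ bits per token certifies only $c=O(\tau)$. In high dimension, comparing residuals across tokens extends the range to $c=\ln(\tau N)$ at a vanishing number of bits per coordinate. Below that threshold the optimal memory is $\Theta(Sd\nu/c)$ with zero error, and about $1+S\nu^2$ with hidden coins outside a window of constant width. Above it, no all-query witness avoids storing the precision that the quantizer discarded.

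\begin{thebibliography}{99}\small
\bibitem{ams} N. Alon, Y. Matias and M. Szegedy. The space complexity of approximating the frequency moments. \emph{J. Comput. Syst. Sci.} 58, 1999.
\bibitem{ball} K. Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, Cambridge University Press, 1997.
\bibitem{bjks} Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. Syst. Sci.} 68, 2004.
\bibitem{bo} V. Braverman and R. Ostrovsky. Approximating large frequency moments with pick-and-drop sampling. \emph{APPROX}, 2013.
\bibitem{calver} D. Calver. Runtime-certified bounded-error quantized attention. arXiv:2605.20868, 2026.
\bibitem{charikar} M. Charikar. Similarity estimation techniques from rounding algorithms. \emph{STOC}, 2002.
\bibitem{ccf} M. Charikar, K. Chen and M. Farach-Colton. Finding frequent items in data streams. \emph{ICALP}, 2002.
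\bibitem{chen} J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova and B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.
\bibitem{keywi} Y. Gao, J. Zhang, H. Chen, Y. Bai, H. Wu, Y. Yan and X. Hu. Loose bounds move bytes: certifying quantized KV cache reads. arXiv:2612.31856, 2026.
\bibitem{garg} S. Garg, J. Hastings, C. Pabbaraju and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.
\bibitem{mg} J. Misra and D. Gries. Finding repeated elements. \emph{Sci. Comput. Program.} 2, 1982.
\bibitem{op} O. Ordentlich and Y. Polyanskiy. High-rate quantized matrix multiplication I. arXiv:2601.17187, 2026.
\bibitem{rogers} C. A. Rogers. Covering a sphere with spheres. \emph{Mathematika} 10:157--164, 1963.
\bibitem{schneider} R. Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. 2nd edition, Cambridge University Press, 2014.
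\bibitem{witcert} F. Wei, L. Liu, Z. Wang and C. Wang. WitCert: sound runtime risk observability and gating for KV-cache quantization. arXiv:2607.28699, 2026.
\bibitem{xie} P. Xie and A. Alanwar. Error certificates for KV-cache eviction via randomized design. arXiv:2607.21475, 2026.
\end{thebibliography}
\end{document}
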